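# Interval Estimates of Heterogeneous Causal Effects Under Unobserved Confounding at the Rate of a Randomized Trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unobserved confounding, the conditional average treatment effect (CATE) is identified only up to an interval at each covariate value. Existing rates for learning these intervals require their endpoints to be simple functions, although the endpoints contain an arbitrary confounding bias. We show that it suffices for the causal effect itself to be simple. In the marginal sensitivity model with known nominal propensities, we construct an interval function that covers the true CATE with an error governed by the complexity of that CATE alone. Its average width matches that of the sharp interval, up to sampling error and the usual slack from quantile estimation, even when the endpoints cannot be learned. For every bounded class of effects closed under shrinkage toward constants, the minimax error exceeds that of a randomized trial of the same size by at most a factor $O(\sqrt{\log n})$. The logarithm is absent for Hölder classes and necessary for quadratic polynomials. In contrast, every linear smoother has error at least of order $n^{-2/(4+d)}$, even for an affine CATE in $d$ covariates. The resulting decision rules compete with the best confounding-robust policy in a given class while also controlling harm at the individual level.

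## 1 Introduction

Personalized treatment is statistically feasible because treatment effects are often simpler than the processes around them. Prognosis may depend on hundreds of covariates while the effect of a drug depends on a few. Under unconfoundedness and with known propensities, the CATE can be learned at a rate that depends only on its own complexity [19, 23].

Kallus, Mao and Zhou [17] asked what can be learned when some confounders are unobserved. They proposed to estimate a function that maps covariates to an interval of possible effects, wide enough to contain the truth and no wider than the sensitivity model requires. Later work tightened the population interval [7] and obtained rates for estimating it [24, 30]. These rates come from treating the two endpoints as regression functions and assuming that they are smooth or lie in a small class.

This assumption is hard to justify. An endpoint is the true CATE plus a confounding bias plus a measure of outcome dispersion. A sensitivity model limits the size of the bias but not how it varies with the covariates, so a constant effect can have arbitrarily irregular bounds.

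Fitting the bounds with a correct model for the effect does not solve the problem. Suppose that $X$ is uniform on $[0,1]$, the CATE is a constant $\tau$, and the upper bound is $\tau+c\,\mathbb I(x>1/2)$ with $c>0$. The least-squares line through this bound is $\tau+c(3x/2-1/4)$. It excludes the true effect for one individual in six, however much data we collect.

In this paper we show that valid and narrow intervals can be learned without learning the bounds. Our contributions are the following.

- We give an interval estimator whose coverage error depends only on the complexity of the true, unidentified CATE. Its average width matches the sharp width on every prespecified subgroup, up to sampling error and quantile slack (Theorem 1).
- We show that thresholding these intervals controls individual-level harm and competes with the best robust policy in a given class (Theorem 2).
- We bound the minimax error above and below by the errors attainable in a randomized trial, for general classes of effects and arbitrary covariate distributions. Confounding costs at most a factor $O(\sqrt{\log n})$, and this factor is attained (Theorem 3).
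- We prove that kernel, local polynomial, series and all other linear smoothers suffer the curse of dimensionality on this task, even for an affine CATE (Theorem 4).
- We show that the guarantee cannot be extended to a fixed individual, to the smaller identified set implied by a model for the CATE or, in general, to efficient algorithms (Proposition 2).

## 2 Related work

**Learning bounds on CATE.** The estimator of [17] is an adversarially weighted kernel regression under the marginal sensitivity model (MSM) of Tan [28]. Jesson et al. [13] extend it to neural networks. Dorn and Guo [7] showed that bounds of this type are generally conservative and derived the sharp ones. We use their bounds and the dual representation developed in [8].

The closest work is the B-Learner of Oprescu et al. [24], which estimates the sharp endpoints at the oracle rate of a class containing those endpoints. Yadlowsky et al. [30] obtain rates for smooth endpoints in Rosenbaum's model. Dual bounds on population averages are valid without outcome models [8, 14], but they do not cover individual-level effects. Conformal methods [15] cover realized effects, so their intervals must also absorb outcome noise. To our knowledge, no earlier result gives intervals of sharp average width at a rate determined by the true CATE.

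**Misspecified regression and incomplete models.** Our problem is a nonparametric form of regression with interval outcomes [22]. Amortila, Cao and Krishnamurthy [1] show that a regression function can be tracked, at a fast rate, to within a constant multiple of a uniform misspecification level. Sharpness requires the multiple to be one, and here the level is an unknown function of the covariates.

Our algorithm comes from defensive forecasting [29] and forecasting with incomplete models [21]. It is closest to the robust universal estimator of Appel and Kosoy [2]. Their estimator uses a market of bettors to stay near every correct set-valued model while not overpredicting a reward. Lemma 1 adapts that method to conditional means, and we claim no novelty for the betting technique. The subgroup constraints are a form of multiaccuracy [11]. What is new is the causal guarantee, the comparison with randomized trials and the lower bounds.

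**Personalized decision making.** The rule in [17] departs from a default only where the interval excludes zero. Confounding-robust policy learning [12, 18] instead optimizes a worst-case population average over a structured class. A policy that is safe on average may still harm a large subgroup. Theorem 2 gives both kinds of protection in finite samples.

## 3 Problem set-up

We observe $n$ independent copies of $(X,T,Y)\sim P$. The covariates $X$ take values in a measurable space, the treatment $T$ is binary, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)\in[-1,1]$. The target is

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

The nominal and complete propensities are $e_t(x)=\mathbb P(T=t\mid X=x)$ and $e_t(x,y)=\mathbb P(T=t\mid X=x,Y(t)=y)$. As in [17], we take $e_t(x)\ge e_{\min}>0$ to be known. Section 4.7 treats estimated propensities.

**Definition 1 (MSM).** For a given $\Gamma\ge1$, a law of $(X,T,Y(0),Y(1))$ satisfies the MSM if $\alpha_t(x)\le 1/e_t(x,y)\le\beta_t(x)$ for $t=0,1$, where

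$$\alpha_t=1+\Gamma^{-1}(1/e_t-1),\qquad \beta_t=1+\Gamma(1/e_t-1).$$

A function is *compatible* with $P$ if it is the CATE of such a law whose observed margin is $P$.

We write $y_\pm=\max(\pm y,0)$. The symbols $\mathbb E_X$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the mean, $L_2$ norm and $L_1$ norm over a fresh draw of $X$, with the data held fixed.

## 4 An interval estimator that adapts to the causal effect

### 4.1 Population bounds and pseudo-outcomes

Let $p^+=\Gamma/(1+\Gamma)$, $p^-=1/(1+\Gamma)$ and $\ell_p(y)=py_++(1-p)y_-$. Define

$$J_t^\pm(x,q)=(\Gamma-\Gamma^{-1})(1-e_t(x))\,\mathbb E[\ell_{p^\pm}(Y-q)\mid X=x,T=t].$$

This is minimized when $q$ is a conditional $p^\pm$-quantile. With $\tilde\tau(x)=\mathbb E[Y\mid X=x,T=1]-\mathbb E[Y\mid X=x,T=0]$, the sharp bounds are

$$\overline\tau=\tilde\tau+\min_qJ_1^++\min_qJ_0^-,\qquad \underline\tau=\tilde\tau-\min_qJ_1^--\min_qJ_0^+.$$

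Fix any functions $q_t^\pm$ of $X$ with values in $[-1,1]$, for example quantile regressions fitted on separate data. Set

$$\begin{aligned}
\phi_t^+&=q_t^++\mathbb I(T=t)\{\beta_t(Y-q_t^+)_+-\alpha_t(Y-q_t^+)_-\},\\
\phi_t^-&=q_t^-+\mathbb I(T=t)\{\alpha_t(Y-q_t^-)_+-\beta_t(Y-q_t^-)_-\}.
\end{aligned}$$

The pseudo-outcome $Z=(Z^-,Z^+)=(\phi_1^--\phi_0^+,\ \phi_1^+-\phi_0^-)$ lies in $[-B,B]^2$, where $B=2+2\Gamma/e_{\min}$. The next result is due to [7, 8]. Appendix A proves it in our notation.

**Proposition 1.** *The compatible functions are exactly the measurable $\tau$ with $\underline\tau\le\tau\le\overline\tau$ almost surely. Moreover,*

$$\mathbb E[Z^+\mid X]=\overline\tau+s^+,\qquad \mathbb E[Z^-\mid X]=\underline\tau-s^-,$$

*where $s^\pm(x)\ge0$ is the excess of $J_1^\pm(x,q_1^\pm(x))+J_0^\mp(x,q_0^\mp(x))$ over its minimum.*

Let $s=s^++s^-$, and call $D=\mathbb E_X[s]$ the *quantile slack*. If the conditional outcome densities are bounded by $M$, then $D$ is at most $\Gamma M/2$ times the sum of the four squared $L_2$ quantile errors. For a binary outcome whose conditional probability is at most $1/(1+\Gamma)$, the choice $q_t^\pm=0$ gives $D=0$ with no estimation.

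### 4.2 The estimator

The inputs are a level $\delta\in(0,1)$, a countable dictionary $\mathcal G$ of functions bounded by $2$, and a positive probability mass function $\nu$ on $\mathcal G$. The dictionary lists candidate effects and subgroups of interest. Put

$$\varepsilon_f=8B\sqrt{\frac{\log(12/(\delta\nu(f)))}{n}},\qquad \lambda_f=\min(\varepsilon_f,B).$$

We represent an interval by its endpoint vector $v\in[-B,B]^2$. The three directions

$$a\in\{(1,0),\ (0,1),\ (-\tfrac12,\tfrac12)\}$$

give its lower endpoint, upper endpoint and half-width as $a\cdot v$. A *test* $j$ consists of a function $f\in\mathcal G$, a direction $a_j$, and one of the four functions

$$h_j(x,y)=(f(x)-y)_+,\quad -(y-f(x))_+,\quad \lambda_ff(x),\quad -\lambda_ff(x).$$

Its initial weight is $W_{j,0}=\nu(f)/12$. For $i=1,\dots,n$, define

$$V_i(x)=\operatorname*{argmin}_{v\in[-B,B]^2}\ -\sum_jW_{j,i-1}\int_0^{a_j\cdot v}h_j(x,y)\,dy,\tag{1}$$

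taking the minimizer of least norm. Then update

$$W_{j,i}=W_{j,i-1}(1+\xi_{j,i}),\qquad \xi_{j,i}=\frac{h_j(X_i,a_j\cdot V_i(X_i))\ a_j\cdot(Z_i-V_i(X_i))}{16B^2}.\tag{2}$$

The estimated endpoints are $(L,U)=n^{-1}\sum_{i=1}^nV_i$.

Informally, a candidate effect bets against the current interval wherever the interval excludes it. A compatible candidate gains weight at a rate set by the squared coverage error. The tests $\pm\lambda_ff$ gain weight if the interval is systematically too wide or too narrow on the subgroup $f$. Rule (1) prevents the total weight from growing, so neither error can persist.

### 4.3 Computing the estimator

Each $h_j$ is continuous and nonincreasing in $y$, so (1) is a convex problem in two variables. If the half-width tests are omitted, it separates into two monotone piecewise-linear equations, which can be solved by sorting the values $f(x)$. Only the half-width statement in Theorem 1(iii) is then lost.

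Fitting takes $O(n|\mathcal G|\log|\mathcal G|)$ operations in that case, as does each evaluation. This is polynomial for nets of parametric classes of fixed dimension or fixed sparsity. Proposition 2(c) gives an obstruction in growing dimension.

### 4.4 Coverage and sharpness guarantees

We measure the complexity of a function $\theta$ by an index of resolvability [4]:

$$\rho_n(\theta)=\inf_{f\in\mathcal G}\{3\|\theta-f\|+\varepsilon_f\}.$$

**Theorem 1.** *For every $P$, the following statements hold together with probability at least $1-\delta$.*

*(i) Coverage. For every compatible $\tau$,*

$$\|(\tau-U)_+\|\le\rho_n(\tau),\qquad \|(L-\tau)_+\|\le\rho_n(\tau).$$

*(ii) Average sharpness. For every $g\in\mathcal G$ with $0\le g\le1$,*

$$|\mathbb E_X[g(U-\overline\tau-s^+)]|\le2\varepsilon_g,\qquad |\mathbb E_X[g(L-\underline\tau+s^-)]|\le2\varepsilon_g.$$

*In particular, $\mathbb E_X[g(U-L)]\le\mathbb E_X[g(\overline\tau-\underline\tau)]+D+4\varepsilon_g$.*

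*(iii) Adaptation. For each of the three directions, $\theta=a\cdot(\underline\tau,\overline\tau)$ satisfies*

$$\|a\cdot(L,U)-\theta\|\le2\rho_n(\theta)+2\|s\|.$$

Part (i) involves neither the regularity of the bounds nor the quality of the quantile estimates. If $\rho_n(\tau)\le\rho$, then by Markov's inequality, moving each endpoint outward by $\rho\sqrt{2/\kappa}$ covers $\tau(X)$ for at least a fraction $1-\kappa$ of the population. Part (i) also controls any crossing of the endpoints, because $(L-U)_+\le(L-\tau)_++(\tau-U)_+$. Part (iii) says that if an endpoint, or only the width, happens to be simple, then it is recovered as well.

For example, let $X\in[-1,1]^d$, and let $\tau$ be affine with $k$ nonzero coefficients whose absolute values sum to at most one. A grid of coefficients gives

$$\rho_n(\tau)=O\Big(B\sqrt{\{k\log(dn)+\log(1/\delta)\}/n}\Big).$$

If the bounds are only Hölder of order $b$, regressing them gives error of order $n^{-b/(2b+d)}$. In Theorem 1 this rate disappears from the coverage error. When the quantiles are learned at that rate and densities are bounded, only its square enters the average width.

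### 4.5 Personalized decisions and individual-level safety

Suppose that outcomes are losses and that $\pi_0$ is a default binary policy. The regret of a policy $\pi$ and its worst-case regret are

$$\operatorname{Reg}(\pi;\tau)=\mathbb E_X[(\pi-\pi_0)\tau],\qquad \overline{\operatorname{Reg}}(\pi)=\sup_{\tau\text{ compatible}}\operatorname{Reg}(\pi;\tau).$$

Following [17], we leave the default only where the interval supports doing so:

$$\hat\pi=(1-\pi_0)\,\mathbb I(U<0)+\pi_0\,\mathbb I(L\le0).$$

**Theorem 2.** *On the event of Theorem 1, every compatible $\tau$ satisfies*

$$\|((\hat\pi-\pi_0)\tau)_+\|\le2\rho_n(\tau).$$

*Moreover, for every policy $\pi$ such that $g_1=\pi(1-\pi_0)$ and $g_0=(1-\pi)\pi_0$ belong to $\mathcal G$,*

$$\operatorname{Reg}(\hat\pi;\tau)\le\overline{\operatorname{Reg}}(\pi)+D+2\varepsilon_{g_1}+2\varepsilon_{g_0}+2\rho_n(\tau).$$

The first bound measures expected harm given $X$, with no offset from benefits to other individuals. The second says that this protection is obtained while matching the robust guarantee of every listed policy, up to the stated errors.

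### 4.6 Extension: partial conditional effects

Suppose that the intervals may depend only on a subvector $X_S$. Build $Z$ from all of $X$, and run (1) and (2) with $X_S$ in place of $X$. By Proposition 1, the sharp bounds on the partial CATE $\mathbb E[\tau\mid X_S]$ are $\mathbb E[\underline\tau\mid X_S]$ and $\mathbb E[\overline\tau\mid X_S]$.

Theorems 1 and 2 then hold for dictionaries and policies depending on $X_S$, with $\tau$, the bounds and $s^\pm$ replaced by their conditional expectations. The proofs are unchanged. Only the partial CATE needs to be simple.

### 4.7 Practical considerations

**Estimated propensities.** Compute $\alpha_t,\beta_t$ from an estimate $\hat e_t\ge e_{\min}$. As in [8, 24], add $(1-\mathbb I(T=t)/\hat e_t)\hat c_t^\pm$ to $\phi_t^\pm$, where $\hat c_t^\pm$ is a bounded estimate of

$$c_t^\pm=\mathbb E[Y-q_t^\pm\pm(\Gamma-\Gamma^{-1})\ell_{p^\pm}(Y-q_t^\pm)\mid X,T=t].$$

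Both estimates are fitted on separate data. By (3) below, the conditional mean of $\phi_t^\pm$ changes by $(e_t/\hat e_t-1)(c_t^\pm-\hat c_t^\pm)$. After enlarging $B$, Lemma 1 shows that each bound in Theorem 1 grows by at most twice the sum of the norms of these four products.

**Other models.** Lemma 1 uses only the boundedness of $Z$. The method therefore applies whenever two bounded pseudo-outcomes have conditional means that bracket the target. This includes interval-censored outcomes and an MSM stated relative to a misspecified reference propensity. The width is then compared with that of the bracket.

## 5 Minimax rates

### 5.1 Comparison with a randomized trial

We combine coverage error and excess width in the loss

$$\Lambda(P,\tau)=\|(\tau-U)_+\|+\|(L-\tau)_+\|+\big(\mathbb E_X[U-L]-\mathbb E_X[\overline\tau-\underline\tau]-D\big)_+.$$

For a class $\mathcal F$, let $R_n(\mathcal F)=\inf\sup\mathbb E\Lambda(P,\tau)$. The infimum is over possibly randomized estimators that are given $e_t$ and $q_t^\pm$. The supremum is over all $P$ as in Section 3, all $q_t^\pm$, and all compatible $\tau\in\mathcal F$. Every lower bound below already holds with $e_t=1/2$ and $D=0$.

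For $p=1,2$, let $r_{n,p}(\mathcal F)$ be the minimax expected $L_p$ error for estimating $\tau\in\mathcal F$ from a randomized trial of size $n$. The trial assigns treatment by a fair coin, has outcomes in $[-1,1]$, and has an arbitrary covariate distribution.

**Definition 2.** A nonempty class $\mathcal F$ of functions bounded by $1/2$ is *regular* if $\lambda f+(1-\lambda)c\in\mathcal F$ for all $f\in\mathcal F$, $\lambda\in[0,1]$ and $|c|\le1/2$. For measurability, we also require every member to be a pointwise limit of a sequence from a fixed countable subclass.

Convexity is not required. Hölder balls and the usual bounded polynomial, additive, sparse and single-index classes are regular.

**Theorem 3.** *Fix $\Gamma>1$ and $e_{\min}\in(0,1/2]$.*

*(i) There are $c,C>0$, depending only on $\Gamma$ and $e_{\min}$, such that for every regular $\mathcal F$ and $n\ge2$,*

$$c\,r_{n,1}(\mathcal F)\le R_n(\mathcal F)\le C\,r_{n,2}(\mathcal F)\sqrt{\log(1/r_{n,2}(\mathcal F))}.$$

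*The square-root factor is $O(\sqrt{\log n})$, and $R_n(\mathcal F)\to0$ if and only if $r_{n,2}(\mathcal F)\to0$.*

*(ii) For functions on $[0,1]^d$ bounded by $1/2$ with Hölder norm of order $\gamma>0$ at most one,*

$$R_n\asymp r_{n,2}\asymp n^{-\gamma/(2\gamma+d)}.$$

*(iii) For polynomials of degree at most two on $[0,1]$ bounded by $1/2$,*

$$r_{n,2}\asymp n^{-1/2},\qquad R_n\asymp\sqrt{(\log n)/n}.$$

Thus a regular class admits valid intervals of sharp average width exactly when it can be learned from a trial. Beyond the width of the identified interval and the quantile slack, confounding costs at most a constant and a square-root logarithm.

### 5.2 Linear smoothers

Call $U$ a *linear smoother* if

$$U(x)=k_0(x)+\sum_{i=1}^nk_i(x)Z_i^+,$$

where the $k_i$ may depend on $x$, the sample covariates and independent randomization. The weights may be negative, and $k_0$ allows a safety margin. Examples are kernel, local polynomial, series, spline and kernel ridge regression of the pseudo-outcome, with tuning that does not use the responses.

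**Theorem 4.** *Let $\Gamma>1$, let $X$ be uniform on $[0,1]^d$, and let $\mathcal F$ be the affine functions bounded by $1/2$. If $U$ is a linear smoother and $L$ is any estimator, then*

$$\sup_{P,\ \tau\in\mathcal F\text{ compatible}}\mathbb E\Lambda(P,\tau)\ge c_{d,\Gamma}\,n^{-2/(4+d)}.$$

For this class, Theorem 3 and the regression bound of [9] give $R_n=O(\sqrt{d\log n/n})$. Linear smoothers instead cannot improve on the exponent of a second-order kernel. The proof shows that coverage and sharpness force a smoother to reproduce high-frequency functions. It is a quantitative version of the lattice argument behind Korovkin-type theorems in $L_1$ [5].

### 5.3 Three limits on the guarantee

**Proposition 2.** *Let $\Gamma>1$, $w=(\Gamma-1)/(4\Gamma)$ and $\kappa\in(0,1/3)$. All candidate effects below are bounded by $1/2$.*

*(a) A fixed individual. Let $X$ be uniform on $[0,1]^d$ and fix $x_0\in[0,1]^d$. Suppose that an interval contains $\tau(x_0)$ with probability at least $1-\kappa$ whenever $\tau$ is a compatible polynomial of degree at most two. Under some law whose sharp interval is $[-w,w]$ everywhere, its length is at least $2w+c_{d,\Gamma,\kappa}n^{-2/(4+d)}$ with probability at least $1-3\kappa$.*

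*(b) The width benchmark. Suppose that $\mathbb E\{\|(\tau-U)_+\|+\|(L-\tau)_+\|\}\le\epsilon$ for every $P$ with covariates in $[0,1]$ and every compatible constant $\tau$. There is a law with average sharp width $2w$ and $D=0$ under which zero is the only compatible constant, and yet*

$$\mathbb E\,\mathbb E_X(U-L)_+\ge2w-2\epsilon-\kappa.$$

*(c) Computation. Take $\Gamma=2$. Suppose that an estimator attains $\mathbb E\Lambda\le\epsilon$ uniformly for affine effects on $\{0,1\}^d$, with fitting and evaluation time polynomial in $d$ and $1/\epsilon$. Then DNF formulas are PAC learnable in polynomial time.*

Part (a) explains why coverage is measured across the population. Its exponent also arises for conditional moment inequalities [3].

Part (b), proved by a mixture argument in the style of [26], explains why width is compared with $[\underline\tau,\overline\tau]$. A model for the CATE may shrink the identified set to a point without allowing any uniformly valid method to report a narrower interval.

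Part (c) adapts a reduction from reliable learning [16]. Its conclusion would contradict the hardness assumption for random $K$-SAT used in [6].

## 6 Conclusion

Under the MSM with known nominal propensities, valid intervals of sharp average width can be learned, up to quantile slack, at a rate set by the causal effect itself. That rate is within a square-root logarithm of the randomized-trial rate, even when the bounds are arbitrary. Attaining it can require a nonlinear method. We have not optimized the dependence on $\Gamma$ or on overlap, and we have not evaluated the estimator empirically. Efficient algorithms for large classes under restrictions on the covariate distribution remain to be found.

## Appendix A. Population bounds

**Proof of Proposition 1.** Direct calculation gives $e_t(\beta_t-\alpha_t)=(\Gamma-\Gamma^{-1})(1-e_t)$ and

$$\begin{aligned}
\beta_ty_+-\alpha_ty_-&=y/e_t+(\beta_t-\alpha_t)\ell_{p^+}(y),\\
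\alpha_ty_+-\beta_ty_-&=y/e_t-(\beta_t-\alpha_t)\ell_{p^-}(y).
\end{aligned}\tag{3}$$

Hence $\mathbb E[\phi_t^\pm\mid X]=\mathbb E[Y\mid X,T=t]\pm J_t^\pm(X,q_t^\pm)$, which gives the formulas for $\mathbb E[Z^\pm\mid X]$.

Under the MSM, $\omega=1/e_t(X,Y(t))$ lies in $[\alpha_t,\beta_t]$. For any bounded function $q$ of $X$,

$$\mathbb E[Y(t)\mid X]=q+\mathbb E[\mathbb I(T=t)\,\omega\,(Y-q)\mid X].$$

It follows that $\mathbb E[\phi_t^-\mid X]\le\mathbb E[Y(t)\mid X]\le\mathbb E[\phi_t^+\mid X]$. Using the true quantiles gives $\underline\tau\le\tau\le\overline\tau$.

Conversely, let $\omega(x,y)$ equal $\beta_t$ above the conditional $p^+$-quantile and $\alpha_t$ below it. Since $p^+\alpha_t+p^-\beta_t=1/e_t$, its value at the quantile can be chosen in $[\alpha_t,\beta_t]$ so that $\mathbb E[\omega\mid X,T=t]=1/e_t$.

Given $X$ and $T=1-t$, let $Y(t)$ have density $(\omega-1)e_t/(1-e_t)$ relative to the law of $Y$ given $X$ and $T=t$. Then $e_t(x,y)=1/\omega(x,y)$, and the upper bound on $\mathbb E[Y(t)\mid X]$ is attained. The lower bound is attained symmetrically. The two missing potential outcomes can be specified separately, and $x$-dependent convex combinations of the weights give every intermediate function. ∎

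## Appendix B. The interval estimator and its decision rule

**Lemma 1.** *Let $(X_i,Z_i)$ be i.i.d. with $Z_i\in[-B,B]^2$, and let $m(x)=\mathbb E[Z\mid X=x]$. With probability at least $1-\delta$, the following hold for every direction $a$ and every $f\in\mathcal G$, where $\hat\theta=a\cdot(L,U)$ and $\mu=a\cdot m$:*

$$\|(f-\hat\theta)_+\|\le2\|(f-\mu)_+\|+\varepsilon_f,\qquad \|(\hat\theta-f)_+\|\le2\|(\mu-f)_+\|+\varepsilon_f,\tag{4}$$

$$|\mathbb E_X[f(\hat\theta-\mu)]|\le2\varepsilon_f\quad\text{if }|f|\le1.\tag{5}$$

**Proof.** *Step 1: the total weight does not increase.* We have $|h_j|\le2B$ on the relevant range and $|a_j\cdot(Z_i-V_i)|\le2B$. Thus $|\xi_{j,i}|\le1/4$, and all weights remain positive.

The objective in (1) is convex and continuously differentiable in $v$. Its least-norm minimizer is measurable, being the limit of the unique minimizers after adding $|v|^2/k$. First-order optimality at $x=X_i$, in the direction of $Z_i$, gives $\sum_jW_{j,i-1}\xi_{j,i}\le0$. Therefore $\sum_jW_{j,n}\le1$, and

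$$\sum_i\log(1+\xi_{j,i})\le\log(1/W_{j,0})\quad\text{for all }j.\tag{6}$$

*Step 2: pass to conditional expectations.* Let $\mathbb E_{i-1}$ condition on the first $i-1$ observations. The variable

$$M_j=\prod_{i=1}^n\frac{(1+\xi_{j,i})^{-1}}{\mathbb E_{i-1}[(1+\xi_{j,i})^{-1}]}$$

has mean one. By Markov's inequality and a union bound, $M_j\le1/(\delta W_{j,0})$ for all $j$ with probability at least $1-\delta$.

We have $-\log y\ge1-y$, and $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $|\xi|\le1/4$. Together with (6), these give

$$\sum_i\mathbb E_{i-1}[\xi_{j,i}-2\xi_{j,i}^2]\le\log M_j+\sum_i\log(1+\xi_{j,i})\le2\log\frac{12}{\delta\nu(f)}.$$

Write $y_i=a_j\cdot V_i$ and $H_i(x)=h_j(x,y_i(x))$. These functions depend only on the first $i-1$ observations. Since $2\xi_{j,i}^2\le H_i(X_i)^2/(32B^2)$, multiplying by $16B^2/n$ yields

$$\frac1n\sum_i\mathbb E_X\big[H_i(\mu-y_i)-\tfrac12H_i^2\big]\le\tfrac12\varepsilon_f^2.\tag{7}$$

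*Step 3: apply the four tests.* For $H_i=(f-y_i)_+$,

$$H_i(\mu-y_i)\ge H_i^2-H_i(f-\mu)_+.$$

Let $A^2=n^{-1}\sum_i\|H_i\|^2$ and $b=\|(f-\mu)_+\|$. By (7) and Cauchy–Schwarz, $A^2-2Ab\le\varepsilon_f^2$, so $A\le2b+\varepsilon_f$. Jensen's inequality gives $\|(f-\hat\theta)_+\|\le A$. The test $-(y-f)_+$ gives the other half of (4) in the same way.

If $\varepsilon_f\le B$ and $|f|\le1$, then (7) with $H_i=\pm\varepsilon_ff$ gives $|\mathbb E_X[f(\hat\theta-\mu)]|\le\varepsilon_f$. If $\varepsilon_f>B$, then (5) follows from $|\hat\theta-\mu|\le2B$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1. For the upper endpoint, Proposition 1 gives $\mu\ge\tau$ for every compatible $\tau$. Hence $(f-\mu)_+\le|f-\tau|$, and

$$\|(\tau-U)_+\|\le\|\tau-f\|+\|(f-U)_+\|\le3\|\tau-f\|+\varepsilon_f.$$

Taking the infimum over $f$, and arguing symmetrically for $L$, proves (i). Part (ii) is (5).

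For (iii), the two inequalities in (4) imply $\|f-\hat\theta\|\le2\|f-\mu\|+\sqrt2\,\varepsilon_f$. Since $|\mu-\theta|\le s$,

$$\|\hat\theta-\theta\|\le3\|f-\theta\|+\sqrt2\,\varepsilon_f+2\|s\|.$$

Taking the infimum over $f$ finishes the proof. ∎

**Proof of Theorem 2.** Considering $\pi_0=0$ and $\pi_0=1$ separately gives the pointwise bound

$$(\hat\pi-\pi_0)\tau\le(1-\pi_0)\min(U,0)+\pi_0\min(-L,0)+(\tau-U)_++(L-\tau)_+.$$

The first two terms are nonpositive, so Theorem 1(i) gives the harm bound. Their sum is also at most $g_1U-g_0L$. Finally, $\overline{\operatorname{Reg}}(\pi)=\mathbb E_X[g_1\overline\tau-g_0\underline\tau]$ by Proposition 1. Taking expectations and applying Theorem 1(i) and (ii) gives the regret bound. ∎

## Appendix C. Minimax upper bounds

Let $N(t,\mathcal F,Q)$ be the covering number of $\mathcal F$ at radius $t$ in $L_2(Q)$. The next lemma uses the local-to-global entropy argument of [31] and the rescaling of star-shaped classes in [25].

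**Lemma 2.** *Let $\mathcal F$ be regular, with $r_{n,2}(\mathcal F)<r\le1/16$ and $nr^2\ge1$. For a universal constant $C$ and every distribution $Q$,*

$$\log N(8r,\mathcal F,Q)\le H:=Cnr^2\log(1/r).$$

**Proof.** Consider trials with $X\sim Q$, $Y(0)=0$, and $Y(1)\in\{-1,1\}$ of conditional mean $f\in\mathcal F$. The Kullback–Leibler divergence per observation between $f$ and $f'$ is at most $\|f-f'\|^2$.

Suppose that $M$ members of $\mathcal F$ have pairwise distances in $(8r,32r]$. An estimator with expected error at most $r$ identifies the correct member with probability at least $3/4$. Fano's inequality gives

$$\log M\le\tfrac43\{n(32r)^2+\log2\}\le C'nr^2.$$

Now let $t\ge8r$. Take members of $\mathcal F$ that lie in a ball of radius $2t$ and are pairwise more than $t$ apart. Multiplying them by $8r/t$ keeps them in $\mathcal F$ and puts their distances in $(8r,32r]$. Thus the part of $\mathcal F$ in any ball of radius $2t$ is covered by $e^{C'nr^2}$ balls of radius $t$. Starting from one ball containing $\mathcal F$ and halving the radius $O(\log(1/r))$ times proves the claim. ∎

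**Proof of the upper bound in Theorem 3(i).** A two-point comparison of constant effects gives $r_{n,2}\ge c\,n^{-1/2}$, and the zero estimator gives $r_{n,2}\le1/2$. Set $r=C_0r_{n,2}$, with a universal $C_0\ge2$ such that $nr^2\ge1$. If $r>1/16$, the choice $L=U=0$ suffices. Otherwise Lemma 2 applies.

Let $Q_1$ be the empirical distribution of the first $n_1=\lfloor n/2\rfloor$ covariates. From the countable subclass, greedily select a maximal set whose members are more than $16r$ apart in $L_2(Q_1)$. This net has at most $e^H$ members, and every $\tau\in\mathcal F$ is within $16r$ of it in $L_2(Q_1)$.

We transfer this approximation to the population norm using [10, Theorem 11.2]. For a class $\mathcal K$ of functions bounded by one, it states that

$$\mathbb P\{\exists k\in\mathcal K:\|k\|>2\|k\|_{L_2(Q_1)}+t\}\le3\,\mathbb E N(\sqrt2\,t/24,\mathcal K,Q_2)\,e^{-n_1t^2/288},$$

where $Q_2$ is the empirical distribution of $2n_1$ independent covariates.

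Take $\mathcal K=\mathcal F-\mathcal F$, which is covered by $e^{2H}$ balls of radius $16r$ under every distribution. With $t=C_1r\sqrt{\log(1/r)}$ and $C_1$ large, the probability is at most $r$. Outside that event, $\tau$ is within $32r+t$ of the net in the population norm.

Apply Theorem 1 to the remaining observations with $\delta=r$. Put prior mass $1/2$ on the constant function $1$ and spread the rest uniformly over the net. With probability at least $1-2r$,

$$\Lambda\le CBr\sqrt{\log(1/r)}.$$

Since $\Lambda\le CB$ always, the same bound holds in expectation, with a larger constant. ∎

**Upper bounds in Theorem 3(ii) and (iii).** The Hölder class has a sup-norm $t$-net of log-size $O(t^{-d/\gamma})$ [20]. Theorem 1 with $t=n^{-\gamma/(2\gamma+d)}$ and $\delta=1/n$ gives $R_n=O(t)$. Its part (iii) at $\Gamma=1$ gives $r_{n,2}=O(t)$.

For responses bounded by $M$ and a linear class of dimension $k$, the estimator of [9] has expected excess squared risk $O(kM^2/n)$ under every distribution. In a trial, $2(2T-1)Y$ is bounded by $2$ and has conditional mean $\tau$. Hence $r_{n,2}=O(\sqrt{k/n})$. For quadratics $k=3$, and part (i) gives $R_n=O(\sqrt{\log n/n})$. ∎

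## Appendix D. Lower bounds

Constants in this appendix may depend on $\Gamma$ and $d$.

### D.1 A family with a prescribed upper endpoint

Let $w=(\Gamma-1)/(4\Gamma)$ and $u_0=1/(2+2\Gamma)$. Fix a covariate distribution. For a measurable $g$ with $|g|\le w/2$, define $P_g$ as follows. Let $e_t=1/2$, and let $Y=0$ when $T=0$. Given $T=1$ and $X=x$, let $Y=\pm1$ with probabilities

$$u_\pm(x)=u_0\{1+p^\pm g(x)/w\},$$

and let $Y=0$ otherwise.

Since $u_0/2\le u_\pm\le3u_0/2<p^-$, zero is a conditional quantile at both levels. Thus $q_t^\pm=0$ gives $D=0$. With $\beta_1=1+\Gamma$ and $\alpha_1=1+1/\Gamma$,

$$\overline\tau=\tfrac12(\beta_1u_+-\alpha_1u_-)=w+g,\qquad \underline\tau=\tfrac12(\alpha_1u_+-\beta_1u_-)=-w.$$

The conditional law is affine in $g(x)$, and $\chi^2(P_g,P_0)\le C\|g\|^2$.

**Lemma 3.** *Suppose that $-w\in\mathcal F$ and that $\mathbb E\Lambda(P_g,\tau)\le\epsilon$ for every $g$ and every compatible $\tau\in\mathcal F$. Put $\tilde U=U-w$. Under $P_g$,*

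$$\mathbb E\|(f-\tilde U)_+\|\le\epsilon\quad\text{if }-2w\le f\le g\text{ and }w+f\in\mathcal F,\tag{8}$$

$$\mathbb E\big(\mathbb E_X[\tilde U-g]\big)_+\le\epsilon.\tag{9}$$

*If $w+g\in\mathcal F$, then $\mathbb E\|\tilde U-g\|_1\le3\epsilon$.*

**Proof.** Inequality (8) holds because $w+f$ is compatible. For (9), write

$$\mathbb E_X[\tilde U-g]=\mathbb E_X[U-L-(2w+g)]+\mathbb E_X[L+w]\le\Lambda(P_g,-w).$$

The last claim follows from (8), (9) and $|y|=y+2y_-$. ∎

### D.2 Lower bounds in Theorem 3

**Part (i).** Take a trial with CATE $f\in\mathcal F$. The variable $S=(2T-1)Y$ lies in $[-1,1]$ and has conditional mean $f/2$. For each observation, keep $X$ and draw a new treatment and outcome from the conditional law in D.1, with $wS/2$ in place of $g(X)$. Because that law is affine in $g(X)$, the new sample is drawn from $P_g$ with $g=wf/4$.

Regularity gives $-w\in\mathcal F$ and $w+g\in\mathcal F$. By Lemma 3, $4\tilde U/w$ estimates $f$ with expected $L_1$ error at most $12\epsilon/w$. Thus $R_n\ge w\,r_{n,1}/12$.

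Clipping a trial estimator to $[-1/2,1/2]$ shows that $r_{n,2}\le\sqrt{r_{n,1}}$. Together with the two bounds, this proves that $R_n\to0$ if and only if $r_{n,2}\to0$.

**Part (ii).** The classical $L_1$ lower bound for Hölder regression with uniform design and binary responses is of order $n^{-\gamma/(2\gamma+d)}$ [27]. It applies to the trials used in Lemma 2. Now use part (i) and $r_{n,1}\le r_{n,2}$.

**Part (iii).** Let $X$ be uniform. Split $[0,1]$ into $N$ intervals $I_j$ with centers $x_j$ and half-width $h=1/(2N)$. Define

$$f_j(x)=w\{h^2-(x-x_j)^2\},\qquad g_j=(f_j)_+.$$

Then $w+f_j\in\mathcal F$ is compatible with $P_{g_j}$. Also $\int g_j=4wh^3/3$ and $\|g_j\|^2\le2w^2h^5$. Choose $N=\lceil C_2(n/\log n)^{1/5}\rceil$, with $C_2$ so large that

$$\{1+\chi^2(P_{g_j},P_0)\}^n\le n^{1/20}.$$

Suppose that an estimator has worst-case risk $\epsilon\le\sqrt{\log n/n}$, since otherwise there is nothing to prove. Let $A_j$ be the event $\int_{I_j}\tilde U_+\ge2wh^3/3$. Under $P_0$, Lemma 3 gives $\mathbb E\|\tilde U\|_1\le3\epsilon$. Summing Markov's inequality over $j$ shows that some $j$ satisfies

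$$P_0^n(A_j)\le\frac{9\epsilon}{wh^2}\le C(\log n/n)^{1/10}.$$

By Cauchy–Schwarz, $P_{g_j}^n(A_j)^2\le n^{1/20}P_0^n(A_j)\to0$.

Outside $A_j$ we have $\int_{I_j}(f_j-\tilde U)_+\ge2wh^3/3$. Therefore (8) and Cauchy–Schwarz on $I_j$ imply, for large $n$,

$$\epsilon\ge\frac12\cdot\frac{2wh^3/3}{\sqrt{2h}}\ge c\sqrt{\log n/n}.\qquad∎$$

### D.3 Proof of Theorem 4

Let $\epsilon>0$ be a finite upper bound on the worst-case risk, and use the family $P_g$. Write $Kg(x)=\sum_{i\ge1}k_i(x)g(X_i)$. Let $\mathbb E_*$ average over the sample covariates, the randomization and an independent uniform $x$, and put $\|\cdot\|_*=\mathbb E_*|\cdot|$. This distribution does not depend on $g$.

*Step 1: $K$ is nearly positive and nearly preserves means.* Given these variables, $\tilde U(x)$ has mean $b_0+Kg$ under $P_g$, where $b_0=k_0+w\sum_{i\ge1}k_i-w$. These means are integrable, by (9) and by (8) with $f=-w/2$. Lemma 3 at $g=0$ and Jensen's inequality give $\|b_0\|_*\le3\epsilon$.

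Apply Jensen's inequality to (8) and (9), remove $b_0$, and rescale. With $\eta=8\epsilon/w$, we obtain

$$\|(f-Kg)_+\|_*\le\eta A,\qquad \mathbb E_*[Kg-g]\le\eta A,\tag{10}$$

whenever $f$ is affine, $f\le g$, and $|f|,|g|\le A$.

*Step 2: $K$ nearly reproduces positive parts.* Define the seminorm $\Delta(g)=\|Kg-g\|_*$. For real $g$,

$$\Delta(g)=\mathbb E_*[Kg-g]+2\|(g-Kg)_+\|_*.$$

By (10), $\Delta(f)\le3\eta\|f\|_\infty$ for affine $f$, and $\|(Kg)_-\|_*\le\eta\|g\|_\infty$ for $g\ge0$.

For any bounded $g$, considering the sign of $g(x)$ and using $g_+=g+g_-$ gives

$$(g_+-K(g_+))_+\le(K(g_+))_-+|g-Kg|+(K(g_-))_-.$$

Consequently,

$$\Delta(g_+)\le2\Delta(g)+5\eta\|g\|_\infty.\tag{11}$$

*Step 3: $K$ nearly reproduces many frequencies.* For $|g|\le1$ and $\psi\in C^2[-1,1]$,

$$\psi\circ g=\psi(-1)+\psi'(-1)(g+1)+\int_{-1}^1\psi''(t)(g-t)_+\,dt.$$

The operator $K$ is a finite sum of evaluations, so it commutes with the integral. By (11),

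$$\Delta(\psi\circ g)\le C\|\psi\|_{C^2}\{\Delta(g)+\eta\}.\tag{12}$$

Thus $\cos(2\pi kx_l)$ and $\sin(2\pi kx_l)$ have seminorm at most $Ck^2\eta$ for integers $k\ge1$. Applying (12) with $\psi(y)=y^2$ to $(g+g')/2$ and $(g-g')/2$ also gives

$$\Delta(gg')\le C\{\Delta(g)+\Delta(g')+\eta\}\quad\text{for }|g|,|g'|\le1.$$

Extend $K$ linearly to complex functions. Expanding the product over coordinates shows that $\chi_z(x)=\exp(2\pi\mathrm i\,z\cdot x)$ satisfies

$$\Delta(\chi_z)\le C_dM^2\eta\quad\text{for all }z\in\{1,\dots,M\}^d.$$

Take $M=\lfloor(10C_d\eta)^{-1/2}\rfloor$. If $M=0$, then $\epsilon$ is bounded below by a constant and we are done. Otherwise let $G=M^{-d}\sum_z\chi_z$. Multiplying $K\chi_z(x)-\chi_z(x)$ by $\chi_z(-x)$ and averaging over $z$ gives

$$\mathbb E_*\Big|\sum_{i\ge1}k_i(x)G(X_i-x)-1\Big|\le\frac1{10}.\tag{13}$$

Orthonormality gives

$$\mathbb E_*\sum_i|G(X_i-x)|^2=nM^{-d}.\tag{14}$$

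*Step 4: compare with the noise.* Under $P_0$, we have $\tilde U-b_0=\sum_{i\ge1}k_i(Z_i^+-w)$. The variables $Z_i^+-w$ are i.i.d., centered, bounded, nondegenerate and independent of the weights.

Put $\sigma^2=\sum_{i\ge1}k_i(x)^2$. Conditionally on the weights, the sum has second moment proportional to $\sigma^2$ and fourth moment at most $C\sigma^4$. By Hölder's inequality, its first absolute moment is at least $c\sigma$. Since $\mathbb E\|\tilde U-b_0\|_1\le6\epsilon$,

$$\mathbb E_*\sigma\le C\epsilon.\tag{15}$$

Apply Markov's inequality to (13), (14) and (15). With probability at least $1-\frac15-\frac14-\frac14>0$, all three of the following hold:

$$\Big|\sum_{i\ge1}k_i(x)G(X_i-x)\Big|\ge\frac12,\qquad \sum_i|G(X_i-x)|^2\le4nM^{-d},\qquad \sigma\le4C\epsilon.$$

Cauchy–Schwarz now gives $M^d\le C'n\epsilon^2$. Since $M\ge c\,\epsilon^{-1/2}$, we conclude that $\epsilon\ge c\,n^{-2/(4+d)}$. ∎

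### D.4 Proof of Proposition 2

**(a)** Let $f(x)=(w/d)(h^2-|x-x_0|^2)$ and $g=f_+$, with $h=c\,n^{-1/(4+d)}\le1/2$. Since $\|g\|^2\le Ch^{4+d}$, a small enough $c$ makes the total variation distance between $P_g^n$ and $P_0^n$ at most $\kappa$.

The quadratic $w+f$ is compatible with $P_g$. Hence, under $P_0$, the interval contains $w+wh^2/d$ with probability at least $1-2\kappa$. It also contains the compatible constant $-w$ with probability at least $1-\kappa$. Both events occur with probability at least $1-3\kappa$.

**(b)** Let $X$ be uniform on $[0,1]$, and split this interval into $N$ equal cells. Independently in each cell, choose one half at random. In the construction of D.1, set $u_\pm=2u_0$ on the chosen half and $u_\pm=0$ on the other.

Zero remains a quantile at both levels, and the sharp intervals on the two halves are $[-2w,2w]$ and $\{0\}$. Every resulting law therefore has $D=0$, average sharp width $2w$, and zero as its only compatible constant.

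Conditional on covariates that fall in distinct cells, the mixture of the sample laws agrees with $P_0^n$. Their total variation distance is thus at most $n^2/N$. Under $P_0$, both $-w$ and $w$ are compatible, and

$$\min\{(U-L)_+,2w\}\ge2w-(w-U)_+-(L+w)_+.$$

The left side lies in $[0,2w]$ and has expectation at least $2w-2\epsilon$ under $P_0$. For large $N$, its expectation under the mixture is at least $2w-2\epsilon-\kappa$. The same is then true for some law in the mixture.

**(c)** Let $\varphi:\{0,1\}^d\to\{0,1\}$ be a DNF formula with $k$ terms, each with at most $d$ literals. Put $b=w/(2d)$ and $g=b\varphi$. From labeled examples of $\varphi$ under any distribution, we can simulate $P_g$.

For term $j$, let $v_j(x)$ count the literals that $x$ violates, and set $f_j=b(1-v_j)$. Also set $f_0=0$. Each $f_j$ is affine, satisfies $-w/2\le f_j\le g$, and $\max_jf_j=g$. Hence

$$(g-\tilde U)_+\le\sum_{j=0}^k(f_j-\tilde U)_+.$$

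Inequalities (8) and (9) give $\mathbb E\|\tilde U-g\|_1\le(2k+3)\epsilon$. The classifier $\mathbb I(\tilde U>b/2)$ therefore has expected error at most $4d(2k+3)\epsilon/w$. Taking $\epsilon$ inverse polynomial and applying Markov's inequality gives a polynomial-time PAC learner. ∎
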